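# The sharp logarithmic rate of low-regret shape optimization in a planar annulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a shape optimization problem with missing Dirichlet data, Kunisch and Simon proved that low-regret solutions converge along subsequences to no-regret solutions, and that the optimal values differ by $O(\varepsilon)$. We determine how fast the shapes converge in a model case: the Laplace equation in a planar annulus, with constant reference datum, small obstacles, and targets in an open set of harmonic profiles. There the no-regret domain is unique, the value gap has exact order $\varepsilon$, and the boundaries converge at the rate $O(|\log\varepsilon|^{-3})$. This rate is attained, by every global minimizer and for all small $\varepsilon$, when the target is the exact potential of a suitable off-centre disc. It is also attained at almost every point of every line of a certain direction in the set of targets. In these cases the norm constraint on the deformation field is active and the shape gradient does not vanish.

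## 1 Introduction

This paper concerns the speed at which low-regret shapes approach a no-regret shape. The no-regret formulation of Lions [10] handles missing data by minimizing the worst loss relative to a reference design. The low-regret formulation adds a quadratic term of weight $\varepsilon$, which makes the cost differentiable.

Kunisch and Simon [9] carried both notions over to shape optimization. They showed that the two optimal values differ by at most $C\varepsilon$ [9, Lemma 3] and that low-regret deformation fields converge in $C^2$, along subsequences, to no-regret fields [9, Theorem 3]. They also gave a variational inequality as necessary condition [9, Proposition 4]. One might hope that analytic, noise-free data and a unique no-regret domain would give an algebraic rate for the shapes, and an equation in place of the inequality. We show that both hopes fail.

We use the problem of [9] with the following data. Identify $\mathbb R^2$ with $\mathbb C$, write $z=re^{i\theta}$ and $B_r=\{|z|<r\}$, and fix
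$$0<a<b<1,\qquad 0<c<r_0<a^2,\qquad 0<\rho\le r_0-c,\qquad \delta>0. \tag{1}$$
Let $D=B_1$, $\Sigma=\partial D$, $S=B_\rho$, $\Gamma=\partial S$ and $\Omega=D\setminus\overline S$. The observation region is $\omega=\{a<|z|<b\}$. The source is $f=0$, the reference datum is $g_r=1$, and the reference field is $\mathring\varphi=0$. The missing datum ranges over $\mathcal Q=\{g\in H^{1/2}(\Sigma):|g|\le\delta\}$.

For an integer $m\ge3$, the admissible fields are
$$\mathcal O=\{\varphi\in W^{m,\infty}(D;\mathbb R^2):\ \|\varphi\|_{W^{m,\infty}}\le c,\ \ \varphi=0\text{ and }D\varphi=0\text{ on }\Sigma\}.$$
The case of [9] is $m=3$. The norm is $\max_{j\le m}\|D^j\varphi\|_\infty$, with operator norms on the derivatives. Thus $I+\varphi$ is a diffeomorphism of $\overline D$. We denote the images of $S,\Gamma,\Omega$ by $S(\varphi),\Gamma(\varphi),\Omega(\varphi)$, and note that $S(\varphi)\subset B_{r_0}$.

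Let $P_\varphi g$ be the harmonic function in $\Omega(\varphi)$ equal to $g$ on $\Sigma$ and to $0$ on $\Gamma(\varphi)$. Let $w_\varphi[F]\in H_0^1(\Omega(\varphi))$ solve $-\Delta w=F\chi_\omega$. Given a target $u_d$, the state and the adjoint state are $u(\varphi)=P_\varphi1$ and $w(\varphi)=w_\varphi[u(\varphi)-u_d]$. With the subscripts $\omega$ and $\Sigma$ indicating $L^2$ norms and products, put
$$\widetilde J(\varphi)=\tfrac12\|u(\varphi)-u_d\|_\omega^2,\qquad W(\varphi)=\partial_\nu w(0)-\partial_\nu w(\varphi)\quad\text{on }\Sigma .$$
The low-regret problem is to minimize over $\mathcal O$ the functional
$$J_\varepsilon(\varphi)=\widetilde J(\varphi)-\widetilde J(0)+\sup_{g\in\mathcal Q}\Big[\langle W(\varphi),g\rangle_\Sigma-\frac\varepsilon2\|g\|_\Sigma^2\Big]. \tag{2}$$
The no-regret functional $J^*$ is obtained for $\varepsilon=0$. Throughout, $\varphi_\varepsilon$ is an arbitrary global minimizer of $J_\varepsilon$.

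Our main example (Section 5.1) has $\rho$ small and $u_d=u(\varphi_d)$, where $S(\varphi_d)$ is an off-centre disc and $\|\varphi_d\|_{W^{m,\infty}}<c$. The only no-regret boundary is then $\Gamma$, and as $\varepsilon\to0$
$$\min J^*-\min J_\varepsilon\asymp\varepsilon,\qquad d_H(\Gamma(\varphi_\varepsilon),\Gamma)\asymp|\log\varepsilon|^{-m},\qquad \|\varphi_\varepsilon\|_{W^{m,\infty}}=c .$$
Here $d_H$ is the Hausdorff distance and $\asymp$ denotes two-sided bounds up to constants.

### 1.1 Reformulation via the state increment

Put $L=\log(1/\rho)$ and $x=\log(r/\rho)$. In the conformal coordinates $(x,\theta)$ the domain $\Omega$ is $\{0<x<L\}$ and the reference state is $u_0=x/L$. Let
$$v(\varphi)=u(\varphi)-u_0,\qquad v_d=u_d-u_0.$$
Green's formula gives $\langle\partial_\nu w_\varphi[F],g\rangle_\Sigma=-\langle F,P_\varphi g\rangle_\omega$. Hence, with $v=v(\varphi)$,
$$\begin{aligned}\widetilde J(\varphi)-\widetilde J(0)&=\tfrac12\|v\|_\omega^2-\langle v_d,v\rangle_\omega,\\ \langle W(\varphi),g\rangle_\Sigma&=\langle v,P_0g\rangle_\omega+\langle v-v_d,(P_\varphi-P_0)g\rangle_\omega .\end{aligned}\tag{3}$$

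A function that is harmonic in an annulus adjacent to $\Sigma$ and vanishes on $\Sigma$ has the expansion
$$v=\sum_{n\in\mathbb Z}y_n\,e_n(r)e^{in\theta},\qquad e_0(r)=\log r,\qquad e_n(r)=\frac{r^n-r^{-n}}{2n}. \tag{4}$$
The numbers $y_n=y_n[v]$ are the Fourier coefficients of $\partial_\nu v$ on $\Sigma$. Let $X$ be the Hilbert space of real functions (4) with
$$\|v\|_\omega^2=2\pi\sum_n A_n|y_n|^2<\infty,\qquad A_n=\int_a^be_n(r)^2\,r\,dr.$$
Every $v(\varphi)$ belongs to $X$. Products and bilinear maps are extended to complex functions bilinearly.

### 1.2 Related literature and contribution

For linear control problems, convergence of low-regret to no-regret controls was established by Nakoulima, Omrane and Velin [12]. Abdelli and Castro [1] recently proved strong convergence for the wave equation and, under an observability inequality, convergence of the worst-case data to a Lagrange multiplier. For shapes, the closest work is [9], which gives no rate for the minimizers.

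Logarithms are familiar in the identification of unknown boundaries. Logarithmic stability is proved in [3, 4], and examples of exponential instability are given in [4, 5, 11]. For each accuracy, these examples provide two different objects with almost the same data. They do not show that an optimization method selects such objects for one fixed target. Indeed, Section 5.2 gives a target, for the same unstable forward map, whose low-regret shapes converge at the rate $\varepsilon$. Our contribution is a lower bound for the actual minimizers, with fixed data and the exact exponent. We know of no earlier bound of this kind for regret problems.

Several tools are borrowed. That one Cauchy pair determines the conformal map onto an annulus is the basis of the method of Akduman and Kress [2]. The use of a small multiplier to absorb a quadratic remainder follows the source-condition argument of Engl, Kunisch and Neubauer [6]. The complex form of the shape derivative goes back to Schiffer's interior variations [13]. The principle that very accurate approximation by quotients forces single-valuedness is due to Gonchar [8], and we prove the elementary variant that we need.

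Section 2 studies the governing equations and solves the no-regret problem. Section 3 contains the upper bounds and Section 4 the lower bound. Examples are given in Section 5 and closing remarks in Section 6.

## 2 Analysis of the no-regret problem

We write $C_0$ for constants that depend only on $a,b,c,r_0$. Constants $C$, and the threshold in the phrase "for small $\varepsilon$", may also depend on $\rho,\delta,m$. Unless stated otherwise, none of them depends on the target. Note that $1/L\le C_0$ and
$$C_0^{-1}r^{-|n|}\le(1+|n|)\,|e_n(r)|\le C_0r^{-|n|}\qquad(a\le r\le b). \tag{5}$$

The following assumption is in force from now on. The number $\eta\in(0,1)$ depends only on $a,b,c,r_0,\delta$, and is fixed by finitely many smallness conditions in the proofs.

**Assumption 1.** *We have $v_d\in X$, and $\kappa=y_0[v_d]$ satisfies*
$$0<\kappa<\frac\eta L,\qquad \sum_{n\ne0}|y_n[v_d]|\,r_0^{-|n|}<\frac{\eta\kappa}L .$$

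This is an open condition in a weighted $\ell^1$ space. For a target generated by an obstacle, it says that the capacity slightly exceeds that of $S$, and that the excess dominates the nonconstant part of the flux. It implies $\|v_d\|_{L^\infty(\omega)}\le C_0\kappa$.

### 2.1 Estimates for the governing equations

We first show that the single state $u(\varphi)$ controls the whole operator $P_\varphi$.

**Lemma 1.** *There is a bounded bilinear map $X\times L^2(\Sigma)\to L^2(\omega)$, written $(v,g)\mapsto P'[v]g$, such that for all $\varphi,\tilde\varphi\in\mathcal O$*
$$\|(P_\varphi-P_{\tilde\varphi})g\|_\omega\le C_0L\,\|v(\varphi)-v(\tilde\varphi)\|_\omega\|g\|_\Sigma,$$
$$\|(P_\varphi-P_0-P'[v(\varphi)])g\|_{L^1(\omega)}\le C_0L^2\|v(\varphi)\|_\omega^2\|g\|_\Sigma .$$

*Proof.* Let $u$ be a convex combination of two states and let $y_n=y_n[u-u_0]$. In $r_0<|z|<1$ we have $0<u<1$ and
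$$u=1+\mu\log|z|+\operatorname{Re}H,\qquad \mu=\frac1L+y_0,\qquad H(z)=\sum_{n\ne0}\frac{y_n}nz^n .$$
For a state, $2\pi\mu$ is the Dirichlet energy. The Dirichlet principle and the change of variables $I+\varphi$ give $\frac{1-c}{1+c}\le L\mu\le\frac{1+c}{1-c}$, and this passes to convex combinations.

The positive harmonic function $(1-u)/\mu$ has mean $\log(1/r)$ on $|z|=r$. By Harnack's inequality it lies between $C_0^{-1}$ and $C_0$ on $\overline\omega$. Its Fourier coefficients are bounded by its mean, so letting $r\downarrow r_0$ gives $|y_n|/\mu\le C_0|n|r_0^{|n|}$ for $n\neq0$. Hence $|H|/\mu\le C_0$ on $\overline\omega\cup\Sigma$ and $|\partial_\nu u|/\mu\le C_0$ on $\Sigma$.

For $z\in\omega$ and $\zeta\in\Sigma$ define
$$\Pi[u](z,\zeta)=\frac{\partial_\nu u(\zeta)}{2\pi\mu}\,\mathcal K(\mu,\xi),\qquad \xi=\log\frac z\zeta+\frac{H(z)-H(\zeta)}\mu,$$
$$\mathcal K(\mu,\xi)=1+\mu\operatorname{Re}\xi+2\sum_{n\ge1}\frac{e^{n\operatorname{Re}\xi}-e^{-2n/\mu-n\operatorname{Re}\xi}}{1-e^{-2n/\mu}}\cos(n\operatorname{Im}\xi).$$
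If $u=u(\varphi)$, then $ze^{H/\mu}$ is the restriction of a conformal map of $\Omega(\varphi)$ onto $\{e^{-1/\mu}<|z|<1\}$. Its derivative has modulus $\partial_\nu u/\mu$ on $\Sigma$. Separation of variables in this annulus shows that $\Pi[u(\varphi)]$ is the integral kernel of $P_\varphi$.

For every convex combination, $\operatorname{Re}\xi=(u(z)-1)/\mu$ lies in $[-C_0,-C_0^{-1}]$ and is at least $-1/\mu$. At such points $\mathcal K$ and its first two derivatives are bounded by $C_0$, uniformly for $0<\mu\le C_0$.

Now take $u=u(\tilde\varphi)+tv$ with $v=u(\varphi)-u(\tilde\varphi)$ and $0\le t\le1$. The quantities $\mu$, $H$ and $\partial_\nu u$ are affine in $t$. Therefore
$$\partial_t\frac H\mu=\frac1\mu\Big(\dot H-\dot\mu\frac H\mu\Big),\qquad \partial_t^2\frac H\mu=-\frac{2\dot\mu}\mu\,\partial_t\frac H\mu,$$
and likewise for $\partial_\nu u/\mu$. It follows that
$$|\partial_t^j\Pi[u](z,\zeta)|\le C_0\big(LE(z)\big)^j\quad(j=1,2),\qquad E(z)=|\dot H(z)|+\sum_n|y_n[v]| .$$
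By (5), Parseval's identity and the Cauchy–Schwarz inequality, $\|E\|_\omega\le C_0\|v\|_\omega$ for every $v\in X$. Let $P'[v]$ be the operator with kernel $\partial_t\Pi[u_0+tv]|_{t=0}$, which is linear in $v$. Taylor's formula in $t$ gives both estimates. ∎

Since $\mathcal Q$ is bounded in $L^2(\Sigma)$, Lemma 1 and (3) imply, uniformly in $\varepsilon\ge0$,
$$|J_\varepsilon(\varphi)-J_\varepsilon(\tilde\varphi)|\le C\|v(\varphi)-v(\tilde\varphi)\|_\omega . \tag{6}$$
The set $\mathcal O$ is compact in $C^2(\overline D)$, and $\varphi\mapsto v(\varphi)\in L^2(\omega)$ is continuous in this topology [9, Section 2.1]. So minimizers exist.

The next lemma produces a shape with a prescribed state.

**Lemma 2.** *There is $\lambda_0>0$ with the following property. Let $0<\ell\le L$ and let $v$ be a real finite sum of the form (4). Suppose that $|v|<\ell/L$ and $\|v\|_{C^m}\le\lambda_0$ on the strip $|x|\le\ell$. Then $v=v(\varphi)$ for some $\varphi\in\mathcal O$ with*
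$$\|\varphi\|_{W^{m,\infty}}\le C\|v\|_{C^m(|x|\le\ell)}.$$
*The constants $\lambda_0$ and $C$ do not depend on $\ell$.*

*Proof.* For small $\lambda_0$, the function $x/L+v$ has $x$-derivative at least $1/(2L)$ in the strip, and it has opposite signs on the two edges. Its zero set in the strip is therefore a graph $x=h(\theta)$. Implicit differentiation gives $\|h\|_{C^m}\le C\|v\|_{C^m(|x|\le \ell)}$.

Fix $\chi\in C_c^\infty(0,1)$ with $\chi(\rho)=1$ and set $\varphi(z)=\chi(r)(e^{h(\theta)}-1)z$. For small $\lambda_0$ this field is admissible and $\Gamma(\varphi)$ is the graph. The function $u_0+v$ solves the state equation in $\Omega(\varphi)$. ∎

Put $\tau_n=-e_n(\rho)$, so that $\tau_0=L$ and $\tau_n=\sinh(nL)/n$ for $n\ne0$.

**Lemma 3.** *For $n,j\in\mathbb Z$,*
$$P'[e_ne^{in\theta}]\,e^{ij\theta}=\frac{L\tau_n}{\tau_j\tau_{n+j}}\,e_{n+j}e^{i(n+j)\theta}.$$

*Proof.* Let $v$ and $g$ be real finite sums. For small $t$, Lemma 2 gives $\varphi_t$ with $v(\varphi_t)=tv$. Its boundary is $x=-tL\,v|_\Gamma+O(t^2)$. Let $p$ be the finite sum (4) that equals $Lv\,\partial_xP_0g$ on $\Gamma$.

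Then $P_0g+tp$, continued harmonically, equals $g$ on $\Sigma$ and is $O(t^2)$ on $\Gamma(\varphi_t)$. The maximum principle and Lemma 1 give $P'[v]g=p$. It remains to note that $\partial_xP_0e^{ij\theta}=e^{ij\theta}/\tau_j$ on $\Gamma$. ∎

We turn to the adjoint equation. Let $\rho\le\rho'\le r_0$. If $p$ is bounded and harmonic in $\rho'<|z|<1$ and vanishes on $\Sigma$, then
$$|y_n[p]|\le\frac{\|p\|_\infty}{|e_n(\rho')|}\le C(1+|n|)\rho'^{\,|n|}\|p\|_\infty . \tag{7}$$
In particular $p$ extends harmonically to $\rho'<|z|<1/\rho'$.

For $F=\sum F_n(r)e^{in\theta}\in L^2(\omega)$, let $\mathcal NF\in H_0^1(D)$ solve $-\Delta\mathcal NF=F\chi_\omega$ in the full disc. Separation of variables gives
$$\begin{aligned}\mathcal NF&=-\sum_nr^{|n|}e^{in\theta}\int_a^bF_n(t)e_n(t)\,t\,dt\quad\text{in }B_a,\\ (\partial_\nu\mathcal NF)_n&=-\int_a^bF_n(t)\,t^{|n|+1}dt .\end{aligned}\tag{8}$$
The difference $w_\varphi[F]-\mathcal NF$ is harmonic in $\Omega(\varphi)$ and vanishes on $\Sigma$. By the maximum principle it is bounded by $\|\mathcal NF\|_\infty\le C\|F\|_\omega$.

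**Lemma 4.** *If $\varphi\in\mathcal O$ and $S(\varphi)\subset B_{\rho'}$, the Fourier coefficients of $W(\varphi)$ satisfy $|W_n|\le C(1+|n|)\rho'^{\,|n|}$.*

*Proof.* We have $w(0)-w(\varphi)=p-\mathcal Nv(\varphi)$, where $p$ is as in (7) and $\|p\|_\infty\le C$. Apply (7) to $p$ and to $v(\varphi)$, and use (5) and (8). ∎

### 2.2 Uniqueness of the no-regret domain

The linear part of $W$ is the bounded operator $T:X\to L^2(\Sigma)$ defined by
$$\langle Tv,g\rangle_\Sigma=\langle v,P_0g\rangle_\omega-\langle v_d,P'[v]g\rangle_\omega .$$
By (3), Lemma 1 and $\kappa L<1$,
$$\|W(\varphi)-Tv(\varphi)\|_\Sigma\le C_0L\|v(\varphi)\|_\omega^2 . \tag{9}$$
Put $R=a^2/r_0>1$ and $G_n=A_ny_n[v_d]$.

**Proposition 1.** *There is a real analytic function $g^*\ne0$ on $\Sigma$ with $\sum_n|g_n^*|R^{|n|}\le C_0\kappa\le\delta/2$ and*
$$\langle Tv,g^*\rangle_\Sigma=\langle v_d,v\rangle_\omega\qquad\text{for all }v\in X. \tag{10}$$
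*Moreover, for every $N\ge1$ there is a real finite sum $v_N$ of the form (4) with*
$$\|Tv_N-g^*\|_\Sigma\le CR^{-N},\qquad\|v_N\|_{C^m(|x|\le L)}\le Ce^{CN}.$$

*Proof.* By Lemma 3, the matrix that maps $(y_n[v])$ to the Fourier coefficients of $Tv$ is
$$T_{jn}=-\Lambda_n\mathbf 1_{j=n}-\frac{L\tau_n}{\tau_j\tau_{j-n}}G_{j-n},\qquad \Lambda_n=\int_a^b|e_n(r)|\frac{\sinh nx}{\sinh nL}\,r\,dr .$$
For $n=0$ the last quotient is read as $x/L$. Since $\rho<a^2$, it lies between $r^{|n|}/C_0$ and $r^{|n|}$. Thus $\Lambda_n$ is comparable to $(1+|n|)^{-1}$, with constants $C_0$. The diagonal entries are $T_{nn}=-(\Lambda_n+A_0\kappa)$.

The sequence $\tau_n$ is even and increases with $|n|$. For $j,k\ge1$,
$$\frac{\tau_{j+k}}{\tau_j\tau_k}=\frac{jk}{j+k}(\coth jL+\coth kL)\le C_0k,$$
while for $j=0$ the left side equals $1/L$. Hence $|T_{jn}|\le C_0L|j-n||G_{j-n}|$ for $j\ne n$. By (5) and Assumption 1,
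$$\sum_{k\ne0}|k||G_k|R^{|k|}\le C_0\eta\kappa/L .$$

Let $\ell_R^1$ be the sequence space with norm $\sum|y_n|R^{|n|}$. On this space, the off-diagonal parts of the matrix and of its transpose have norm at most $C_0\eta\kappa$. For small $\eta$ this is at most $A_0\kappa/2$. After division by the diagonal, both matrices are therefore invertible by a Neumann series.

Equation (10) reads $\sum_jT_{jn}g^*_{-j}=G_{-n}$. It has a unique solution in $\ell_R^1$, of norm at most
$$2\sum_n|G_n|R^{|n|}/\Lambda_n\le C_0\kappa.$$
This is at most $\delta/2$ for small $\eta$. The function $g^*$ is real by uniqueness, and nonzero because $v_d\ne0$.

Finally, solve $\sum_nT_{jn}y_n=g_j^*$ in $\ell_R^1$. The solution has norm at most $C_0$ and satisfies $y_{-n}=\overline{y_n}$. Let $v_N$ be the sum (4) over $|n|\le N$. The matrix is also bounded on $\ell^1$, which gives the first estimate. The second follows from the formula for $e_n$. ∎

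**Theorem 1.** *Under Assumption 1, $J^*(\varphi)\ge\frac14\|v(\varphi)\|_\omega^2$ for all $\varphi\in\mathcal O$. Hence $\min J^*=0$, and $\varphi$ is a no-regret solution if and only if $\Gamma(\varphi)=\Gamma$.*

*Proof.* Define
$$\mathcal L(\varphi)=\widetilde J(\varphi)-\widetilde J(0)+\langle W(\varphi),g^*\rangle_\Sigma.$$
By (3) and (10), $\mathcal L(\varphi)=\frac12\|v\|_\omega^2+\langle W(\varphi)-Tv,g^*\rangle_\Sigma$, where $v=v(\varphi)$. By (9), the last term has modulus at most $C_0L\kappa\|v\|_\omega^2$. For small $\eta$ we obtain
$$\tfrac14\|v(\varphi)\|_\omega^2\le\mathcal L(\varphi)\le\|v(\varphi)\|_\omega^2 . \tag{11}$$
Since $g^*\in\mathcal Q$, we have $J^*\ge\mathcal L$.

If $\Gamma(\varphi)=\Gamma$, then $J^*(\varphi)=0$. Conversely, if $v(\varphi)=0$ in $\omega$, then $u(\varphi)=u_0$ in $\Omega(\varphi)\setminus\{0\}$ by analyticity. The Jordan curve $\Gamma(\varphi)$ then lies in the zero set $\Gamma$ of $u_0$, so the two curves coincide. ∎

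**Remark 1.** The theory in [9] allows any reference field, while its experiments use a minimizer of $\widetilde J$. An exact global minimizer of $\widetilde J$, taken as reference, minimizes every $J_\varepsilon$, because $0\in\mathcal Q$. We therefore use the undeformed domain as reference.

## 3 Upper bounds for the passage to no-regret

We begin with the values and the worst-case data. The statement includes almost minimizers, which are needed in Section 4.

**Proposition 2.** *There is $\gamma\in(0,\frac14]$ such that for small $\varepsilon$*
$$0\le\min J_\varepsilon+\frac\varepsilon2\|g^*\|_\Sigma^2\le C\varepsilon^{1+2\gamma}.$$
*Every $\varphi\in\mathcal O$ with $J_\varepsilon(\varphi)\le\min J_\varepsilon+\varepsilon^2$ satisfies*
$$\|v(\varphi)\|_\omega\le\varepsilon^{1/2},\qquad\|\varepsilon^{-1}W(\varphi)-g^*\|_{L^\infty(\Sigma)}\le C\varepsilon^\gamma|\log\varepsilon| .$$

*Proof.* Rearranging (2) gives
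$$J_\varepsilon(\varphi)+\frac\varepsilon2\|g^*\|_\Sigma^2=\mathcal L(\varphi)+\sup_{g\in\mathcal Q}\Big[\langle W(\varphi)-\varepsilon g^*,g-g^*\rangle_\Sigma-\frac\varepsilon2\|g-g^*\|_\Sigma^2\Big]. \tag{12}$$
Both terms on the right are nonnegative. The second is at most $\|W(\varphi)-\varepsilon g^*\|_\Sigma^2/(2\varepsilon)$.

In Proposition 1 take $N=\lfloor\gamma'|\log\varepsilon|\rfloor$, with $\gamma'>0$ so small that $e^{CN}\le\varepsilon^{-1/4}$. Lemma 2 gives $\varphi\in\mathcal O$ with $v(\varphi)=\varepsilon v_N$. For this field, (11) and (9) yield
$$\mathcal L(\varphi)\le C\varepsilon^{3/2},\qquad\|W(\varphi)-\varepsilon g^*\|_\Sigma\le C\varepsilon R^{-N}+C\varepsilon^{3/2}.$$
This proves the first assertion.

For an almost minimizer, both terms on the right of (12) are thus $O(\varepsilon^{1+2\gamma})$. The bound on $v(\varphi)$ follows from (11). Testing the supremum with $g=g^*+\varepsilon^\gamma\cos(n\theta+\theta_0)\in\mathcal Q$ shows that every Fourier coefficient of $\varepsilon^{-1}W(\varphi)-g^*$ is at most $C\varepsilon^\gamma$ in modulus.

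By Lemma 4 and Proposition 1, the $n$th coefficient is also at most $C\varepsilon^{-1}(1+|n|)r_0^{|n|}+CR^{-|n|}$. Summing the smaller of the two bounds gives the last assertion. ∎

To pass from states to shapes we use the de la Vallée Poussin means $V_N$ in the variable $\theta$. Their Fourier multipliers lie in $[0,1]$, equal $1$ for $|n|\le N$, and vanish for $|n|\ge2N$. They satisfy
$$\|V_Nh\|_\infty\le3\|h\|_\infty,\qquad\|h-V_Nh\|_\infty\le C_kN^{-k}\|h^{(k)}\|_\infty .$$
We also use Bernstein's inequality $\|p'\|_\infty\le N\|p\|_\infty$ for trigonometric polynomials of degree at most $N$. These facts can be found in [14].

**Lemma 5.** *Let $\varepsilon$ be small, $\varphi\in\mathcal O$ and $\|v(\varphi)\|_\omega\le\varepsilon^{1/2}$. Then $\Gamma(\varphi)$ is a graph $x=h(\theta)$ with $\|h\|_{W^{m,\infty}}\le C$, and*
$$\|h\|_\infty\le C|\log\varepsilon|^{-k}\|h^{(k)}\|_\infty+C\varepsilon^{1/4}\qquad(1\le k\le m). \tag{13}$$

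*Proof.* Any sequence in $\mathcal O$ with $\|v(\varphi_j)\|_\omega\to0$ has a subsequence converging in $C^2$ to a field with $v=0$. As in Theorem 1, the limiting deformation maps $\Gamma$ onto itself. So the maps $\theta\mapsto\arg(I+\varphi_j)(\rho e^{i\theta})$ converge in $C^2$ to a circle diffeomorphism whose derivative has modulus at least $1-c$.

It follows that, for small $\varepsilon$, $\Gamma(\varphi)$ is a graph with $\|h\|_{W^{m,\infty}}\le C$. Moreover $\sigma:=\|h\|_\infty\to0$ as $\varepsilon\to0$, uniformly in $\varphi$. By interpolation, $h\to0$ in $C^{2,1/2}$. We may assume $\sigma>0$.

The function $v=v(\varphi)$ is harmonic in $h<x<L$, with boundary values $-h/L$ and $0$. The global Schauder estimate [7, Theorem 6.6] gives $\|v\|_{C^1}\le C\|h\|_{C^{2,1/2}}$. Hence the flux density $\psi=(\partial_xu-h'\partial_\theta u)|_{x=h}$ of $u=u(\varphi)$ satisfies $|L\psi-1|\le\frac1{12}$ for small $\varepsilon$.

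Green's formula for $u$ and $n^{-1}\sinh(nx)e^{-in\theta}$, read as $x$ when $n=0$, gives
$$\frac1{2\pi}\int_0^{2\pi}\frac{\sinh(nh)}n\,\psi\,e^{-in\theta}d\theta=\tau_ny_n[v].$$
Let $1\le N\le\sigma^{-1/2}$. Expanding $\sinh$ for $|n|\le2N$ and summing, we obtain
$$\|V_N(h\psi)\|_\infty\le Ce^{CN}\varepsilon^{1/2}+CN^3\sigma^3.$$
Now write
$$h=(h-V_Nh)+V_N\big(h(1-L\psi)\big)+LV_N(h\psi).$$
The middle term is bounded by $\sigma/4$, and $N^3\sigma^3\le\sigma^{3/2}$. Absorbing these terms gives
$$\sigma\le CN^{-k}\|h^{(k)}\|_\infty+Ce^{CN}\varepsilon^{1/2}. \tag{14}$$

Let $N_1=\lfloor\gamma''|\log\varepsilon|\rfloor$, with $\gamma''>0$ such that $e^{CN_1}\le\varepsilon^{-1/4}$. Suppose that $N_1>\sigma^{-1/2}$. Then (14) with $k=m$ and $N=\lfloor\sigma^{-1/2}\rfloor$ gives $\sigma\le C\sigma^{3/2}+C\varepsilon^{1/4}$. Thus $\sigma\le C\varepsilon^{1/4}$, which contradicts $\sigma>N_1^{-2}$. So $N=N_1$ is allowed in (14), and (13) follows. ∎

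Let $h_\varepsilon$ denote the graph function of $\Gamma(\varphi_\varepsilon)$. Note that $d_H(\Gamma(\varphi_\varepsilon),\Gamma)\asymp\|h_\varepsilon\|_\infty$.

**Theorem 2.** *Under Assumption 1, for small $\varepsilon$,*
$$\min J^*-\min J_\varepsilon=\frac\varepsilon2\|g^*\|_\Sigma^2+O(\varepsilon^{1+2\gamma}),\qquad g^*\neq0,$$
*and $\|h_\varepsilon^{(k)}\|_\infty\le C|\log\varepsilon|^{k-m}$ for $0\le k\le m$.*

*Proof.* The first statement follows from Theorem 1 and Proposition 2. Lemma 5 gives the second for $k=0$ and $k=m$. The remaining cases follow from the interpolation inequality $\|h^{(k)}\|_\infty\le C\|h\|_\infty^{1-k/m}\|h^{(m)}\|_\infty^{k/m}$. ∎

## 4 A lower bound from the optimality condition

The argument has three parts. A minimizer that is too close to $\Gamma$ can be smoothed into an almost minimizer in the interior of $\mathcal O$. The shape gradient there is smaller than a high power of $\varepsilon$. Finally, the gradient is represented by a holomorphic function with a branch point, and such a function cannot be that small.

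**Lemma 6.** *For every $M\ge1$ there is $\lambda>0$ such that the following holds for $\varepsilon$ small, depending on $M$. If $\|h_\varepsilon\|_\infty\le\lambda|\log\varepsilon|^{-m}$, there is $\tilde\varphi\in\mathcal O$ with*
$$\|\tilde\varphi\|_{W^{m,\infty}}\le c/2,\qquad J_\varepsilon(\tilde\varphi)\le\min J_\varepsilon+\varepsilon^{2M+1}.$$

*Proof.* Put $v=v(\varphi_\varepsilon)$, $\sigma=\|h_\varepsilon\|_\infty$ and $\tilde v=V_Nv$, where $N=\lceil M_1|\log\varepsilon|\rceil$. By (5) and (7), $\|v-\tilde v\|_\omega\le C(r_0/a)^N$. Choose $M_1$ so that this is $O(\varepsilon^{2M+2})$.

The maximum principle gives $|v|\le\sigma/L$ in $\Omega(\varphi_\varepsilon)$. Since $\sigma\le1/N$, the interior gradient estimate gives $|\partial_xv|\le CN\sigma$ on the line $x=2/N$. On this line, $\tilde v$ and $\partial_x\tilde v$ are therefore trigonometric polynomials of degree at most $2N$, bounded by $C\sigma$ and $CN\sigma$ respectively.

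Bernstein's inequality and $\partial_x^2\tilde v=-\partial_\theta^2\tilde v$ bound every derivative of order $j$ on the line by $C(2N)^j\sigma$, with $C$ independent of $j$. Summing the Taylor series in $x$, we find on the strip $|x|\le1/N$
$$|\tilde v|\le C\sigma<\frac1{NL},\qquad\|\tilde v\|_{C^m}\le CN^m\sigma\le C(2M_1)^m\lambda .$$
For small $\lambda$, Lemma 2 gives $\tilde\varphi$ of norm at most $c/2$ with $v(\tilde\varphi)=\tilde v$. Estimate (6) completes the proof. ∎

We next compute the shape derivative. Let
$$\widehat J_\varepsilon(\varphi)=\widetilde J(\varphi)-\widetilde J(0)+\frac1{2\varepsilon}\|W(\varphi)\|_\Sigma^2 .$$
Then $\widehat J_\varepsilon\ge J_\varepsilon$, with equality when $\|W(\varphi)\|_\infty\le\varepsilon\delta$.

For $\Theta\in C_c^\infty(B_a;\mathbb C)$ put $\varphi_t=\varphi+t\,\Theta\circ(I+\varphi)$. The functionals are defined at $\varphi_t$ for small $t$, even if the norm bound is exceeded. We call $\varphi$ *critical* if $\frac d{dt}J_\varepsilon(\varphi_t)|_{t=0}=0$ for all such $\Theta$. Subscripts $z$ and $\bar z$ denote Wirtinger derivatives.

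**Lemma 7.** *Let $\varphi\in\mathcal O$, $0<\varepsilon\le1$, $\|\Theta\|_{C^m}\le1$ and $\mathcal J(t)=\widehat J_\varepsilon(\varphi_t)$. For $|t|\le1/C$, the map $t\mapsto W(\varphi_t)\in C(\Sigma)$ is smooth and $|\mathcal J''(t)|\le C/\varepsilon$. With $u=u(\varphi)$ and $q=P_\varphi(\varepsilon^{-1}W(\varphi))$,*
$$\mathcal J'(0)=8\operatorname{Re}\int_{\Omega(\varphi)}\Theta_{\bar z}\,Q,\qquad Q=(u+q)_z\,w(\varphi)_z+u_z\,w_\varphi[q]_z . \tag{15}$$

*Proof.* Transport the equations to $\Omega(\varphi)$ by $I+t\Theta$. This map is the identity outside $B_a$, and the Laplacian becomes $\operatorname{div}(\mathsf M_t\nabla\,\cdot\,)$ with
$$\mathsf M_t=\det(I+tD\Theta)\,(I+tD\Theta)^{-1}(I+tD\Theta)^{-\top}.$$
By the Lax–Milgram lemma and the Poincaré inequality in $D$, the transported state and adjoint state are smooth in $t$. They and their first two $t$-derivatives are uniformly bounded in $H^1$.

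The adjoint state and its $t$-derivatives are harmonic in $b<|z|<1$ and vanish on $\Sigma$. Their normal derivatives are therefore bounded in $C(\Sigma)$. This proves the first assertions.

For fixed smooth $g$, let $p=P_\varphi g$, and let $\dot p\in H_0^1(\Omega(\varphi))$ be the derivative at $t=0$ of the transported function $P_{\varphi_t}g$. Testing the differentiated equation with $w_\varphi[F]$ gives
$$\begin{aligned}\langle F,\dot p\rangle_\omega&=\int_{\Omega(\varphi)}(D\Theta+D\Theta^\top-I\operatorname{div}\Theta)\nabla p\cdot\nabla w_\varphi[F]\\&=8\operatorname{Re}\int_{\Omega(\varphi)}\Theta_{\bar z}\,p_z\,w_\varphi[F]_z .\end{aligned}$$
Up to a constant, $\langle W(\varphi_t),g\rangle_\Sigma$ equals $\langle u(\varphi_t)-u_d,P_{\varphi_t}g\rangle_\omega$. Taking the fixed datum $g=\varepsilon^{-1}W(\varphi)$, we get
$$\mathcal J'(0)=\langle u-u_d+q,\dot u\rangle_\omega+\langle u-u_d,\dot q\rangle_\omega,$$
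and (15) follows. ∎

**Remark 2.** The boundary datum of $q$ has the opposite sign to the one printed in the adjoint system of [9, Theorem 4]. We use only the formula derived above.

Fix $s\in(\rho,r_0)$. From now on the constants $C$ may depend on $s$. Put
$$\rho'=\frac{\rho+s}2,\qquad\mathcal A=\{\rho'<|z|<a^2/\rho'\},\qquad z_0=\frac{r_0+a}2 .$$
Let $U\subset\{r_0<|z|<a\}$ be a fixed closed disc centred at $z_0$. The target enters through the function
$$\Psi(z)=\sum_{n\ge1}nG_nz^{n-1},$$
which by (8) equals $-(\mathcal Nv_d)_z$ in $B_a$.

**Definition 1.** A minimizer $\varphi_\varepsilon$ is *$\lambda$-exceptional* if it is critical or if $\|h_\varepsilon\|_\infty\le\lambda|\log\varepsilon|^{-m}$.

**Proposition 3.** *For every $M\ge1$ there are $\lambda,\varepsilon_0>0$, independent of the target, with the following property. If $\varepsilon<\varepsilon_0$ and $J_\varepsilon$ has a $\lambda$-exceptional minimizer, then there are holomorphic functions $\alpha,\beta$ on $\mathcal A$ such that*
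$$\sup_U|\alpha\Psi+\beta|\le\varepsilon^M,\qquad|\alpha(z_0)|\ge\frac1{4L},\qquad\sup_K(|\alpha|+|\beta|)\le\frac{C_K}\varepsilon$$
*for every compact set $K\subset\mathcal A$.*

*Proof.* **Step 1: an almost critical field.** Let $M'\ge1$ be chosen later, and take $\lambda$ from Lemma 6 for $M'$. Set $\varphi=\varphi_\varepsilon$ if this field is critical, and $\varphi=\tilde\varphi$ otherwise.

In both cases Proposition 2 and Lemma 5 apply to $\varphi$. So for small $\varepsilon$ we have $\|W(\varphi)\|_\infty<\varepsilon\delta$, and $\Gamma(\varphi)$ is a graph contained in $\{\rho/2<|z|<\rho'\}$. We claim that
$$|\mathcal J'(0)|\le C\varepsilon^{M'}\|\Theta\|_{C^m}. \tag{16}$$
It suffices to treat $\|\Theta\|_{C^m}=1$. In the critical case, $\mathcal J(t)=J_\varepsilon(\varphi_t)$ near $t=0$, so $\mathcal J'(0)=0$. In the other case $\varphi_t\in\mathcal O$ for $|t|\le1/C$, and hence
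$$\mathcal J(t)\ge\min J_\varepsilon\ge\mathcal J(0)-\varepsilon^{2M'+1}.$$
Taylor's formula at $t=\pm\varepsilon^{M'+1}$ and the bound $|\mathcal J''|\le C/\varepsilon$ give (16).

**Step 2: smallness of $Q$.** The functions $u$, $q$, $w(\varphi)$ and $w_\varphi[q]$ are harmonic and bounded by $C$ in $\rho'<|z|<a$. Thus $Q=\sum_{k\in\mathbb Z}Q_kz^k$ is holomorphic there. Cauchy's estimates give $|Q_kz^k|\le C\varsigma^{|k|}$ on $U$, with a fixed $\varsigma<1$.

Choose $\chi\in C_c^\infty(0,a)$ equal to $1$ on $[\rho/2,\rho']$, and put $\Theta=\chi(r)z^{-k-1}$. Then $\Theta_{\bar z}=\chi'(r)z^{-k}/(2r)$, so
$$\int_{\Omega(\varphi)}\Theta_{\bar z}Q=\pi Q_k\int_{\rho'}^a\chi'(r)\,dr=-\pi Q_k .$$
Applying (15) and (16) to $\Theta$ and $i\Theta$ gives $|Q_kz^k|\le C_1^{|k|+1}\varepsilon^{M'}$ on $U$, with $C_1$ independent of $M'$.

Fix $\vartheta_1\in(0,1)$ with $C_1^{\vartheta_1}\varsigma^{1-\vartheta_1}<1$. Summing the weighted geometric mean of the two bounds yields $\sup_U|Q|\le C\varepsilon^{\vartheta_1M'}$. With $M'=(M+1)/\vartheta_1$, this is at most $\varepsilon^M$ for small $\varepsilon$.

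**Step 3: continuation to $\mathcal A$.** All bounds in this step are locally uniform. By (7), the functions
$$u,\qquad w(\varphi)-\mathcal N(u-u_d),\qquad w_\varphi[q]-\mathcal Nq$$
extend harmonically to $\rho'<|z|<1/\rho'$, with bounds $C$. This annulus contains $\mathcal A$.

The function $q$ is the sum of $\varepsilon^{-1}\sum W_nr^{|n|}e^{in\theta}$ and of a harmonic function that vanishes on $\Sigma$ and is bounded by $\delta$. By Lemma 4 and (7), it extends to the same annulus with bounds $C/\varepsilon$.

The same estimates show that, for $a\le r\le b$, the $n$th Fourier coefficients of $v(\varphi)$ and of $\varepsilon q$ are at most $C(1+|n|)(\rho'/a)^{|n|}$ in modulus. By (5) and (8), the restrictions of $\mathcal Nv(\varphi)$ and $\varepsilon\mathcal Nq$ to $B_a$ therefore extend harmonically to $|z|<a^2/\rho'$, with bounds $C$.

Since $u-u_d=v(\varphi)-v_d$, the function $w(\varphi)_z-\Psi$ extends from $\rho'<|z|<a$ holomorphically to $\mathcal A$, with bounds $C$. The function $w_\varphi[q]_z$ does so with bounds $C/\varepsilon$. Hence $Q=\alpha\Psi+\beta$, where
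$$\alpha=(u+q)_z,\qquad\beta=\alpha\,\big(w(\varphi)_z-\Psi\big)+u_z\,w_\varphi[q]_z$$
have the required extensions and upper bounds.

Finally, Lemma 5 and the maximum principle give $u_z(z_0)\to1/(2Lz_0)>1/(2L)$ as $\varepsilon\to0$. Proposition 2 gives
$$|q_z(z_0)|\le C_0\|\varepsilon^{-1}W(\varphi)\|_\infty\le C_0\eta/L+o(1).$$
Both statements are uniform in the target. For small $\eta$ they imply $|\alpha(z_0)|\ge1/(4L)$. ∎

We now introduce the potential of a point charge at $s$:
$$\Phi_s(z)=\log\Big|\frac{z-s}{1-sz}\Big|=\sum_{n\in\mathbb Z}s^{|n|}e_n(r)e^{in\theta}\qquad(s<r\le1).$$
Adding $t\Phi_s$ to the target adds $t\Psi_s$ to $\Psi$, where $\Psi_s(z)=\sum_{n\ge1}nA_ns^nz^{n-1}$.

**Lemma 8.** *There are a compact set $K\subset\mathcal A$ and $\vartheta\in(0,1)$ such that all holomorphic functions $\alpha,\beta$ on $\mathcal A$ satisfy*
$$|\alpha(z_0)|\le C\Big(\sup_U|\alpha\Psi_s+\beta|\Big)^\vartheta\Big(\sup_K(|\alpha|+|\beta|)\Big)^{1-\vartheta}.$$

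*Proof.* For $n\ge2$,
$$4n^2A_n=\frac{a^{2-2n}-b^{2-2n}}{2n-2}-(b^2-a^2)+\frac{b^{2n+2}-a^{2n+2}}{2n+2}.$$
Put $\xi=sz/a^2$. The term containing $a^{2-2n}$ contributes to $\Psi_s$ the series
$$\frac s8\sum_{n\ge2}\frac{\xi^{n-1}}{n(n-1)}=\frac s8\Big(1+\frac{1-\xi}\xi\log(1-\xi)\Big).$$
The other terms are holomorphic in $|z|<b^2/s$. So $\Psi_s$ has a logarithmic branch point at $a^2/s$. This point lies in $\mathcal A$, because $s>\rho'$.

Fix a loop in $\mathcal A\cap B_{b^2/s}$, based at $z_0$, that winds once around $a^2/s$. Cover it by a finite chain of discs whose doubles are relatively compact in this region and stay away from $a^2/s$. Let $K$ be the union of $U$ and the closed doubled discs.

The function $Z=\alpha\Psi_s+\beta$ continues along the chain and is bounded there by $C\sup_K(|\alpha|+|\beta|)$. Repeated use of Hadamard's three circles theorem bounds both $Z(z_0)$ and its value after continuation by the right side of the asserted inequality. The two values differ by
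$$\pm\frac{\pi is}4\,\frac{1-\xi_0}{\xi_0}\,\alpha(z_0),\qquad\xi_0=\frac{sz_0}{a^2}\in(0,1).$$
This proves the lemma. ∎

**Definition 2.** A target satisfying Assumption 1 is *slow* if, for all sufficiently small $\varepsilon$, every global minimizer $\varphi_\varepsilon$ is noncritical and satisfies
$$\|\varphi_\varepsilon\|_{W^{m,\infty}}=c,\qquad C^{-1}|\log\varepsilon|^{k-m}\le\|h_\varepsilon^{(k)}\|_\infty\le C|\log\varepsilon|^{k-m}\quad(0\le k\le m).$$
Here the threshold for $\varepsilon$ may depend on the target.

We can now state the main result.

**Theorem 3.** *Assume (1) and let $\rho<s<r_0$.*

*(i) Every target $u_d=1+\mu_d\log|z|+t\Phi_s$, with $\mu_d\in\mathbb R$ and $t\ne0$, that satisfies Assumption 1 is slow.*

*(ii) Let $u_d$ be any target satisfying Assumption 1. Let $\mathcal I$ be the open interval of those $t$ for which $u_d+t\Phi_s$ also satisfies it. Then $u_d+t\Phi_s$ is slow for all $t\in\mathcal I$ outside a set of Hausdorff dimension zero.*

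*Proof.* Take $\vartheta$ from Lemma 8, and take $\lambda$ from Proposition 3 with $M=3/\vartheta$.

A target is slow as soon as it has no $\lambda$-exceptional minimizer for small $\varepsilon$. Indeed, the upper bounds are in Theorem 2. The lower bound for $k=0$ holds by definition, and (13) transfers it to $1\le k\le m$. A minimizer of norm less than $c$ would be critical.

(i) Here $\Psi=t\Psi_s$. If there is a $\lambda$-exceptional minimizer, Proposition 3 and Lemma 8, applied to $t\alpha$ and $\beta$, give
$$\frac{|t|}{4L}\le C\varepsilon^{\vartheta M-1}=C\varepsilon^2.$$
This is false for small $\varepsilon$.

(ii) Let $E_j$ be the set of $t\in\mathcal I$ for which there is a $\lambda$-exceptional minimizer at some $\varepsilon\in[e^{-j-1},e^{-j}]$. Let $j$ be large and $t_1,t_2\in E_j$. Let $\Psi$ correspond to $u_d$. Proposition 3 gives functions
$$Z_l=\alpha_l(\Psi+t_l\Psi_s)+\beta_l\qquad(l=1,2)$$
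with $|Z_l|\le e^{-Mj}$ on $U$. We eliminate $\Psi$:
$$\alpha_2Z_1-\alpha_1Z_2=(t_1-t_2)\alpha_1\alpha_2\,\Psi_s+(\alpha_2\beta_1-\alpha_1\beta_2).$$
The left side is $O(e^{(1-M)j})$ on $U$. The two coefficients on the right are $O(e^{2j})$ on $K$, since $\mathcal I$ has length at most $\eta/L$. Lemma 8 gives
$$\frac{|t_1-t_2|}{16L^2}\le Ce^{(2-\vartheta M)j}=Ce^{-j}.$$

Thus $\operatorname{diam}E_j\le Ce^{-j}$. A parameter whose target is not slow belongs to infinitely many $E_j$. Since $\sum_j(\operatorname{diam}E_j)^p<\infty$ for every $p>0$, these parameters form a set of Hausdorff dimension zero. ∎

**Corollary 1.** *Let $m=3$ and let the target be slow. Then*
$$d_H(\Gamma(\varphi_\varepsilon),\Gamma)\asymp|\log\varepsilon|^{-3},\qquad\|h_\varepsilon\|_{C^2}\asymp|\log\varepsilon|^{-1}.$$
*No sequence $\varphi_{\varepsilon_j}$ with $\varepsilon_j\to0$ converges in $W^{3,\infty}$.*

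*Proof.* Only the last claim needs an argument. The limiting deformation would preserve $\Gamma$, so the functions $\log(|(I+\varphi_{\varepsilon_j})(\rho e^{i\theta})|/\rho)$ would tend to zero in $W^{3,\infty}$. The inverses of the angle maps in the proof of Lemma 5 are bounded in $W^{3,\infty}$. Composition would give $\|h_{\varepsilon_j}'''\|_\infty\to0$, contrary to Definition 2. ∎

## 5 Examples

In both examples the target is the exact state of an admissible analytic obstacle.

### 5.1 An off-centre disc

Fix a small $\iota>0$, and put
$$s=2\rho,\qquad p=e^\iota\rho,\qquad u_d=1+\frac{\Phi_s}{L-\iota}.$$
This is the state of the obstacle $\{|z-s|<p|1-sz|\}$, which is the disc with centre and radius
$$z_d=\frac{s(1-p^2)}{1-p^2s^2},\qquad r_d=\frac{p(1-s^2)}{1-p^2s^2}.$$
Let $\chi\in C_c^\infty(D)$ equal $1$ on $B_{r_0}$. The disc is $S(\varphi_d)$ for
$$\varphi_d(z)=\chi(z)\big(z_d+(r_d/\rho-1)z\big).$$
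The norm of this field is $O(\rho+\iota)$, so it is less than $c$ when $\iota$ and $\rho$ are small. Furthermore,
$$\kappa=\frac\iota{L(L-\iota)},\qquad\sum_{n\ne0}|y_n[v_d]|\,r_0^{-|n|}=\frac{4\rho}{(L-\iota)(r_0-2\rho)}.$$
Recall that $\eta$ does not depend on $\rho$. As $\rho\to0$ we have $L\to\infty$ and $\rho L^2\to0$. Hence Assumption 1 holds for all sufficiently small $\rho$.

Fix such a $\rho$. By Theorem 3(i), the target is slow. Together with Theorems 1 and 2, this proves the statements of the introduction.

### 5.2 Concentric and nearly concentric obstacles

Now let $\rho$ be any radius allowed by (1). Take $\rho<s<\rho_d$, with $\rho_d$ close to $\rho$, and consider
$$u_d=1+\frac{\log|z|}{\log(1/\rho_d)}+t\Phi_s .$$
For small $|t|$, Assumption 1 holds. By the implicit function theorem, $u_d$ is the state of an admissible obstacle whose analytic boundary is $O(|t|)$-close in $C^m$ to $|z|=\rho_d$. Theorem 3(i) shows that the target is slow for every small $t\ne0$. The value $t=0$ behaves differently, so the exceptional set in Theorem 3(ii) can be nonempty.

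**Proposition 4.** *If $t=0$ and $\delta<\frac12$, then for small $\varepsilon$ the curve $\Gamma(\varphi_\varepsilon)$ is a circle centred at $0$, and $d_H(\Gamma(\varphi_\varepsilon),\Gamma)\asymp\varepsilon$, with constants depending on the target.*

*Proof.* For constant $g$ we have $P_\varphi g=g\,u(\varphi)$. So (3) gives, with $v=v(\varphi)$,
$$\widetilde J(\varphi)-\widetilde J(0)+\langle W(\varphi),g\rangle_\Sigma=(\tfrac12+g)\|v\|_\omega^2+\langle v,gu_0-(1+g)v_d\rangle_\omega .$$
Let $\bar v=y_0\log r$ be the angular mean of $v(\varphi_\varepsilon)$. Since $y_0\to0$, Lemma 2 gives $\bar v=v(\bar\varphi)$ for an admissible concentric circle $\Gamma(\bar\varphi)$.

By symmetry $W(\bar\varphi)$ is constant, so the supremum in $J_\varepsilon(\bar\varphi)$ is attained at a constant $g$. We use the same $g$ for $\varphi_\varepsilon$. As $u_0$ and $v_d$ are radial, this gives
$$J_\varepsilon(\varphi_\varepsilon)\ge J_\varepsilon(\bar\varphi)+(\tfrac12-\delta)\|v(\varphi_\varepsilon)-\bar v\|_\omega^2 .$$
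Hence $v(\varphi_\varepsilon)=\bar v$, and $\Gamma(\varphi_\varepsilon)$ is the circle of radius $\exp(-1/(L^{-1}+y_0))$.

By Proposition 2, the constants $\varepsilon^{-1}W(\varphi_\varepsilon)$ converge to $g^*\ne0$. On the other hand,
$$\langle W(\varphi_\varepsilon),1\rangle_\Sigma=y_0\langle\log r,u_0-v_d\rangle_\omega+O(y_0^2).$$
The coefficient of $y_0$ is negative, because $u_0>0>v_d$ in $\omega$. Therefore $|y_0|\asymp\varepsilon$. ∎

## 6 Conclusion and open questions

The example of Section 5.1 limits three results of [9] at once.

- The $O(\varepsilon)$ bound on the optimal values cannot be improved in order.
- The convergence of the shapes admits no general rate better than $|\log\varepsilon|^{-3}$ in the Hausdorff distance, or $|\log\varepsilon|^{-1}$ in $C^2$. It cannot be strengthened to convergence in $W^{3,\infty}$.
- The variational inequality cannot be replaced by an equation, even when the true obstacle and the no-regret obstacle are both discs given by interior points of $\mathcal O$.

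Requiring $m$ bounded derivatives of the deformation fields only changes the Hausdorff rate to $|\log\varepsilon|^{-m}$.

Our proofs use the planar geometry (1), the data $f=0$ and $g_r=1$, and Assumption 1. They do not cover the numerical configuration of [9], and the upper bound is not claimed for general data. An extension to three dimensions would require substitutes for the conformal map in Lemma 1 and for the holomorphic gradient in Lemma 7.

## References

1. M. Abdelli and C. Castro, *Analysis and numerical approximation of optimal control for wave equations with incomplete data*, arXiv:2612.42793.
2. I. Akduman and R. Kress, *Electrostatic imaging via conformal mapping*, Inverse Problems 18 (2002), 1659–1672.
3. G. Alessandrini, E. Beretta, E. Rosset and S. Vessella, *Optimal stability for inverse elliptic boundary value problems with unknown boundaries*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 29 (2000), 755–806.
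4. G. Alessandrini and L. Rondi, *Optimal stability for the inverse problem of multiple cavities*, J. Differential Equations 176 (2001), 356–386.
5. M. Di Cristo and L. Rondi, *Examples of exponential instability for elliptic inverse problems*, arXiv:math/0303126.
6. H. W. Engl, K. Kunisch and A. Neubauer, *Convergence rates for Tikhonov regularisation of non-linear ill-posed problems*, Inverse Problems 5 (1989), 523–540.
7. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
8. A. A. Gonchar, *A local condition of single-valuedness of analytic functions*, Math. USSR-Sb. 18 (1972), 151–167.
9. K. Kunisch and J. S. H. Simon, *Low-regret shape optimization in the presence of missing Dirichlet data*, arXiv:2412.06479.
10. J.-L. Lions, *Contrôle à moindres regrets des systèmes distribués*, C. R. Acad. Sci. Paris Sér. I Math. 315 (1992), 1253–1257.
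11. N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems 17 (2001), 1435–1444.
12. O. Nakoulima, A. Omrane and J. Velin, *On the Pareto control and no-regret control for distributed systems with incomplete data*, SIAM J. Control Optim. 42 (2003), 1167–1184.
13. M. Schiffer, *Hadamard's formula and variation of domain-functions*, Amer. J. Math. 68 (1946), 417–448.
14. A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
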